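# A Coupling Proof That Strong Monotonicity Excludes Parallel Timing Anomalies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing a component of a concurrent system by a faster one can slow the system down. For semi-Markov decision processes, Pedersen, Bacci and Larsen showed that this cannot happen under their *strong monotonicity* condition. They deduce this from a theorem about transferring schedulers between components and composite systems. We give a direct proof in two steps. One substitution in the hypothesis removes the schedulers, and running all processes on the same random numbers then orders their completion times. The same coupling proves their theorem on ordinary monotonicity, provided that the scheduler supplied for the slow component does not depend on the paths being compared. For memoryless schedulers, we show that this proviso cannot be dropped.

## 1 Introduction

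A real-time system is often improved one component at a time. This is sound only if a local gain in speed cannot cause a global loss. Such a loss is called a *parallel timing anomaly*.

Pedersen, Bacci and Larsen [1] study these anomalies for semi-Markov decision processes. They define a faster-than relation $\preceq$ and a parallel composition $\|_\star$, where the function $\star$ combines residence times. Their main theorem [1, Theorem 5.12] says that if $\star$ is strongly monotonic in $U$, $V$, $W$ and $W'$, then

$$U\preceq V \ \text{ and }\ W\preceq W' \quad\Longrightarrow\quad U\|_\star W\preceq V\|_\star W'.$$

In [1] this is a consequence of a theorem about a weaker condition, *monotonicity* [1, Theorem 5.7]. On that route, a scheduler is passed from $V\|_\star W'$ to $V$, then to $U$, and then to $U\|_\star W$. The probabilities involved are sums of convolutions [1, Proposition 4.5], the processes are compared along paths, and $W'$ is assumed to have a deterministic kernel.

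In this paper we prove the main theorem directly from the definitions. Outside a trivial case, substituting two constant schedulers into the hypothesis shows that there is only one label and that $W$ never blocks. We then sample all the processes together, so that the times at which they complete $n$ steps satisfy

$$T_{U\|_\star W}\le T_U \qquad\text{and}\qquad T_V\le T_{V\|_\star W'}$$

in every outcome. The theorem follows at once.

This proof transfers no schedulers and needs neither the convolution formula nor any property of convolution. It also leaves two of the four requirements of strong monotonicity unused: the determinism of $W'$ and the condition on the schedulers of $V$. Section 5.2, on which the main proof does not depend, treats ordinary monotonicity and the order of its quantifiers.

**Related Work.** The closest work is [1], and we take two ideas from it. The first is to place $U$ and $V$ between the two composite systems. The second is that strong monotonicity forces a single label, apart from deadlock [1, Proposition 5.15]. The argument with constant schedulers is also theirs, and appears in the arXiv source of that paper. There it serves to describe a limitation of the theorem, whereas we reprove it and use it as the first step. The proceedings version of [1] prints no proof of its Theorem 5.7. An extended version with proofs is Paper C of Pedersen's thesis [2]. We have not been able to consult the proof given there, so our comparison is with the route described in [1]. The generative form of the faster-than relation goes back to [3].

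Realising a stochastic order by applying quantile functions to a common uniform variable is classical, see for example [4]. Sonderman [5] compares semi-Markov processes by constructing them on one probability space. Glasserman and Yao [6] study when the event times of a generalised semi-Markov process are monotone in its clock times. We use no theorem from these works.

## 2 Notation and Preliminaries

We write $\mathcal D(X)$ and $\mathcal D_{\le}(X)$ for the probability and subprobability measures on $X$, and $\delta_x$ for the Dirac measure at $x$. The expectation of $Z$ restricted to an event $A$ is $\mathbb E[Z;A]$. Throughout, $L$ is a non-empty countable set of *labels*.

A measure $\mu\in\mathcal D(\mathbb R_{\ge0})$ has distribution function $F_\mu(t)=\mu([0,t])$ and *quantile function*

$$Q_\mu(x)=\min\{t\ge 0\mid F_\mu(t)\ge x\},\qquad 0<x<1.$$

The minimum exists because $F_\mu$ is right-continuous and tends to $1$. Thus $Q_\mu(x)\le t$ if and only if $x\le F_\mu(t)$. It follows that $Q_\mu(x)$ has distribution $\mu$ when $x$ is uniform on $(0,1)$, and that, pointwise,

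$$F_\mu\ge F_\nu\quad\Longrightarrow\quad Q_\mu\le Q_\nu. \tag{1}$$

## 3 Semi-Markov Decision Processes

We first recall the model of [1] and then describe how to sample from it.

**Definition 3.1.** A *semi-Markov decision process* (SMDP) $M=(S,s_0,\tau,\rho)$ consists of

- a countable set $S$ of states, with a start state $s_0$,
- transition probabilities $\tau:S\times L\to\mathcal D_\le(S)$, and
- residence-time distributions $\rho:S\to\mathcal D(\mathbb R_{\ge0})$.

A (memoryless) *scheduler* for $M$ is a map $\sigma:S\to\mathcal D(L)$. ▲

We put $\tau^\sigma(s,a)(s')=\sigma(s)(a)\,\tau(s,a)(s')$, and we abbreviate $F_{\rho(s)}$ and $Q_{\rho(s)}$ to $F_s$ and $Q_s$. The process has a *deterministic kernel* if each $\tau(s,a)$ gives positive mass to at most one state. An *$n$-path* is a sequence $s_0s_1\dots s_n$ from the start state in which each step has positive probability under some label. In [1] this is called a state path of length $n+1$.

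Fix a scheduler $\sigma$ and a word $\alpha=a_1\dots a_n$ with $n\ge1$. By definition [1, Definition 3.3], the probability of performing $\alpha$ through the states $s_1,\dots,s_n$, with the $i$-th delay in the Borel set $R_i$, is

$$\prod_{i=1}^n\sigma(s_{i-1})(a_i)\cdot\tau(s_{i-1},a_i)(s_i)\cdot\rho(s_{i-1})(R_i). \tag{2}$$

These values determine a unique subprobability measure on $S^n\times\mathbb R_{\ge0}^n$. We write $\mathbb P^\sigma_M(\alpha,t)$ for the measure of the event that the $n$ delays add up to at most $t$. This is the probability of the time-bounded cylinder $\mathfrak C(\alpha,t)$ of [1].

**Definition 3.2.** A *run* of $M$ on $\alpha$ is a random variable $\mathbf s$ that equals each $n$-path $s_0\dots s_n$ with probability $\prod_i\tau(s_{i-1},a_i)(s_i)$, and is *blocked* with the remaining probability. Values of probability zero are discarded.

Let $x_1,\dots,x_n$ be uniform on $(0,1)$, independent of each other and of the run. The *completion time* is

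$$T_M=\sum_{i=1}^nQ_{\mathbf s_{i-1}}(x_i),$$

with $T_M=\infty$ if the run is blocked. ▲

**Lemma 3.3.** *We have*

$$\mathbb P^\sigma_M(\alpha,t)=\mathbb E\Big[\prod_{i=1}^n\sigma(\mathbf s_{i-1})(a_i)\,;\ T_M\le t\Big].$$

*In particular, if $L$ is a singleton, then $\mathbb P^\sigma_M(\alpha,t)=\Pr(T_M\le t)$.*

*Proof.* Given that the run is $s_0\dots s_n$, the delays $Q_{s_{i-1}}(x_i)$ are independent with distributions $\rho(s_{i-1})$. Weighting this run by $\prod_i\sigma(s_{i-1})(a_i)$ therefore gives exactly (2). ∎

## 4 The Faster-Than Relation

**Definition 4.1** ([1, Definition 4.3]). $U$ is *faster than* $V$, written $U\preceq V$, if for every scheduler $\sigma$ for $V$, word $\alpha$ and time $t$, some scheduler $\sigma'$ for $U$ satisfies $\mathbb P^{\sigma'}_U(\alpha,t)\ge\mathbb P^\sigma_V(\alpha,t)$. ▲

The definition in [1] also lets $U$ use a smaller bound $t'\le t$. This changes nothing, since the probability is non-decreasing in the bound.

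**Lemma 4.2.** *If $U\preceq V$ and $V$ has an $n$-path, then so does $U$.*

*Proof.* Let $\alpha$ label the path, and let $\sigma$ give every label positive probability. Then $\mathbb P^\sigma_V(\alpha,t)>0$ for large $t$. Hence $\mathbb P^{\sigma'}_U(\alpha,t)>0$ for some $\sigma'$, which by (2) requires an $n$-path. ∎

## 5 Compositionality

Fix a commutative binary operation $\star$ on $\mathcal D(\mathbb R_{\ge0})$. From now on we write $\|$ for $\|_\star$.

**Definition 5.1.** The *composition* $U\|W$ has as states the pairs $u\|w$ of states of $U$ and $W$. It starts in $u_0\|w_0$, and

$$\tau(u\|w,a)(\hat u\|\hat w)=\tau_U(u,a)(\hat u)\cdot\tau_W(w,a)(\hat w),\qquad \rho(u\|w)=\star(\rho_U(u),\rho_W(w)).\quad ▲$$

Since transition probabilities multiply, pairing independent runs of $U$ and $W$ state by state gives a run of $U\|W$. This run is blocked when either of the two is.

### 5.1 Avoiding Parallel Timing Anomalies

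Let $u,v,w,w'$ be $n$-paths of $U,V,W,W'$, respectively. Let $\sigma_U,\sigma_{U,W},\sigma_V,\sigma_{V,W'}$ be schedulers for $U$, $U\|W$, $V$ and $V\|W'$. Consider the following conditions, where (M2) and (M3) range over all $a\in L$ and $1\le i\le n$.

- **(M1)** $F_{u_i\|w_i}\ge F_{u_i}$ and $F_{v_i}\ge F_{v_i\|w'_i}$ for $0\le i\le n$.
- **(M2)** $\tau^{\sigma_{U,W}}(u_{i-1}\|w_{i-1},a)(u_i\|w_i)\ \ge\ \tau_U^{\sigma_U}(u_{i-1},a)(u_i)$.
- **(M3)** $\tau_V^{\sigma_V}(v_{i-1},a)(v_i)\ \ge\ \tau^{\sigma_{V,W'}}(v_{i-1}\|w'_{i-1},a)(v_i\|w'_i)$.

**Definition 5.2** ([1, Definition 5.8]). The operation $\star$ is *strongly monotonic* in $U,V,W,W'$ if $W'$ has a deterministic kernel and (M1)–(M3) hold for all $n$, all quadruples of $n$-paths and all schedulers. ▲

**Example 5.3.** The following is a variant of Examples 5.4 and 5.10 of [1]. Let $L=\{a\}$, and let $(c,d)$ denote the process that takes two steps, of durations exactly $c$ and $d$, and then stops. Let $\star$ wait for the slower component. Then $U=(1,2)$ is faster than $V=(2,1)$.

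With $W=W'=(2,1)$, the system $U\|W$ finishes at time $4$ and $V\|W'$ at time $3$, which is an anomaly. With $W=W'=(1,2)$, the operation is strongly monotonic, and the finishing times are $3$ and $4$. ◆

We now prove the main theorem of [1].

**Theorem 5.4.** *If $\star$ is strongly monotonic in $U,V,W,W'$, and $U\preceq V$ and $W\preceq W'$, then $U\|W\preceq V\|W'$.*

*Proof.* Fix $n\ge1$ and consider the words of length $n$. If $V$ or $W'$ has no $n$-path, these words have probability $0$ in $V\|W'$, and there is nothing to prove. Otherwise all four processes have $n$-paths by Lemma 4.2. Any pair of paths considered below can thus be completed to a quadruple, to which (M1) and (M2) apply.

**Step 1: removing the schedulers.** Take $n$-paths $u$ and $w$, an index $i$, a label $a$ with $\tau_U(u_{i-1},a)(u_i)>0$, and any label $b$. Let $\sigma_U$ always choose $a$, and let $\sigma_{U,W}$ always choose $b$. Dividing (M2) by $\tau_U(u_{i-1},a)(u_i)$ leaves

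$$\delta_b(a)\cdot\tau_W(w_{i-1},a)(w_i)\ge1.$$

Since $b$ is arbitrary, $L=\{a\}$, so each process has just one scheduler. Since $i$ is arbitrary, $w$ has probability $1$, so a run of $W$ on $a^n$ is never blocked.

**Step 2: coupling.** Take independent runs of $U,V,W,W'$ on $a^n$, and pair them to obtain runs of $U\|W$ and $V\|W'$. Compute all completion times from the same $x_1,\dots,x_n$, chosen independently of the four runs. Then

$$T_{U\|W}\le T_U\qquad\text{and}\qquad T_V\le T_{V\|W'}. \tag{3}$$

Indeed, if the right-hand side of either inequality is finite, then no run involved in that inequality is blocked. For the first inequality this uses Step 1. The two sums then compare term by term, by (M1) and (1). Hence, for every $t$,

$$\Pr(T_{U\|W}\le t)\ \ge\ \Pr(T_U\le t)\ \ge\ \Pr(T_V\le t)\ \ge\ \Pr(T_{V\|W'}\le t).$$

By Lemma 3.3, the middle inequality follows from $U\preceq V$, and the outer terms are the two probabilities to be compared. ∎

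For each $n$, the proof shows that either $V\|W'$ has no $n$-path or all schedulers are unique. The conclusion therefore holds for every pair of schedulers. In particular, the proof also covers the two variants mentioned in [1]: schedulers that remember actions and states, and the form of $\preceq$ in which one scheduler must serve all words and time bounds.

The coupling also applies when both contexts branch probabilistically.

**Corollary 5.5.** *Let $L=\{a\}$, let every $\tau_W(w,a)$ have total mass $1$, and let (M1) hold for all $n$ and all quadruples of $n$-paths. Then $U\preceq V$ implies $U\|W\preceq V\|W'$.*

*Proof.* Above, $W\preceq W'$ and (M2) were used only to show that $W$ has an $n$-path, that $L$ is a singleton, and that $W$ is never blocked. These facts now hold by assumption. ∎

### 5.2 Comparison with Monotonicity

Monotonicity allows several labels, because it asks only that suitable schedulers exist.

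**Definition 5.6.** Following [1, Definition 5.6], $\star$ is *monotonic* in $U,V,W,W'$ if $W'$ has a deterministic kernel and, for all $n$ and all quadruples of $n$-paths,

- (M1) holds,
- for every $\sigma_U$, some $\sigma_{U,W}$ satisfies (M2), and
- for every $\sigma_{V,W'}$, some $\sigma_V$ satisfies (M3).

We call $\star$ *uniformly monotonic* if, in addition, $\sigma_V$ can be chosen to depend only on $n$ and $\sigma_{V,W'}$, and not on the paths. ▲

Theorem 5.7 of [1] states the conclusion of Theorem 5.4 for monotonic $\star$. With memoryless schedulers and Definition 4.1, that statement fails if $\sigma_V$ may depend on the paths.

**Example 5.7.** Let $L=\{a,b\}$, and let all residence times, including the composite ones, be $\delta_0$. Unmarked transitions below have probability $1$.

- On $a$, the process $V$ moves from $v_0$ to $p$ or $q$, with probability $\frac12$ each. Its other transitions are $q\xrightarrow{a}p$, $p\xrightarrow{a}r$, $p\xrightarrow{b}e$ and $r\xrightarrow{b}e$.
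- $U$ is the chain $u_0\to u_1\to u_2\xrightarrow{1/2}u_3\to u_4$, with every step available on both labels.
- $W=W'$ alternates between two states $w_0$ and $w_1$ on both labels.

The only words of length at least $3$ that $V$ can perform are $aaa$, $aaab$ and $aab$. The first two must pass through $q$, so they have probability at most $\frac12$. The last has probability at most $\frac12\sigma(p)(a)+\frac12\sigma(p)(b)=\frac12$. With a scheduler that spells out the given word, $U$ performs any word of length at most $2$ with probability $1$, and any word of length $3$ or $4$ with probability $\frac12$. Hence $U\preceq V$.

Condition (M1) is trivial, and (M2) holds with $\sigma_{U,W}(u\|w)=\sigma_U(u)$. No path of $V$ repeats a state, so along given paths (M3) holds with $\sigma_V(v_i)=\sigma_{V,W'}(v_i\|w'_i)$. Thus $\star$ is monotonic.

Now schedule $V\|W'$ by choosing $b$ at $p\|w_0$ and $r\|w_0$, and $a$ elsewhere. It performs $aab$ with probability $1$, while $U\|W$ achieves at most $\frac12$. So $U\|W\not\preceq V\|W'$. ◆

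Strong monotonicity is automatically uniform, so the example does not affect the main theorem. Under the uniform reading, Theorem 5.7 of [1] follows from the same coupling.

**Theorem 5.8.** *If $\star$ is uniformly monotonic in $U,V,W,W'$, and $U\preceq V$ and $W\preceq W'$, then $U\|W\preceq V\|W'$.*

*Proof.* Fix $\sigma$, $\alpha=a_1\dots a_n$ and $t$. We may assume $\mathbb P^\sigma_{V\|W'}(\alpha,t)>0$, so all four processes have $n$-paths by Lemma 4.2. Couple their runs on $\alpha$ as in Step 2, and let $\mathbf v$ be the run of $V$. As before, $T_V\le T_{V\|W'}$.

Since $W'$ has a deterministic kernel, its run has exactly one unblocked value $w'$. The event $T_{V\|W'}\le t$ implies both that this value occurs and that $T_V\le t$. Let $\sigma_V$ be the scheduler that uniform monotonicity supplies for $n$ and $\sigma$. Lemma 3.3 and independence give

$$\begin{aligned}
\mathbb P^\sigma_{V\|W'}(\alpha,t)
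&\le\mathbb E\Big[\prod_{i=1}^n\sigma(\mathbf v_{i-1}\|w'_{i-1})(a_i)\,\tau_{W'}(w'_{i-1},a_i)(w'_i)\,;\ T_V\le t\Big]\\
&\le\mathbb E\Big[\prod_{i=1}^n\sigma_V(\mathbf v_{i-1})(a_i)\,;\ T_V\le t\Big]=\mathbb P^{\sigma_V}_V(\alpha,t).
\end{aligned}$$

The second inequality is (M3) divided by $\tau_V(\mathbf v_{i-1},a_i)(\mathbf v_i)>0$.

By $U\preceq V$, there is a scheduler $\sigma_U$ with $\mathbb P^{\sigma_U}_U(\alpha,t)\ge\mathbb P^{\sigma_V}_V(\alpha,t)>0$. In particular, $U$ has an $n$-path $u$ labelled by $\alpha$. Take any $n$-path $w$ of $W$, and apply (M2) to the scheduler for $U$ that always chooses $a_i$. Dividing as in Step 1 gives $\tau_W(w_{i-1},a_i)(w_i)=1$ for each $i$. So $W$ is never blocked on $\alpha$, and $T_{U\|W}\le T_U$ as before.

Let $\sigma'$ be the scheduler for $U\|W$ that applies $\sigma_U$ to the first component. The scheduler weights in Lemma 3.3 are then the same for $U\|W$ and $U$, so

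$$\mathbb P^{\sigma'}_{U\|W}(\alpha,t)\ \ge\ \mathbb P^{\sigma_U}_U(\alpha,t)\ \ge\ \mathbb P^\sigma_{V\|W'}(\alpha,t).\qquad ∎$$

## 6 Conclusion

We have proved the main theorem of [1] by one substitution and one coupling. Outside a trivial case, strong monotonicity leaves no choice to the schedulers. On common random numbers, composition can then only shorten the delays of $U$, and can only delay or block $V$. The same coupling handles monotonicity when the scheduler for $V$ is chosen independently of the paths.

With a single label and a non-blocking $W$, the only condition needed besides $U\preceq V$ is (M1), which compares delays one step at a time. The inequalities (3) ask only for a comparison of sums. It would be interesting to find checkable conditions under which time gained in one step may pay for time lost in a later one.
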